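# Riemannian geometry for compound Gaussian distributions with unknown texture law: geodesics, distance and recursive change detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher–Rao geometry of all centered elliptical distributions is derived, with both the shape matrix and the radial law left free. This space is infinite-dimensional, unbounded and partly positively curved. Nevertheless, any two distributions with finite Fisher information, and in particular any two compound Gaussian distributions, are joined by exactly one geodesic. For compound Gaussian end points, the geodesic and the distance are obtained by a concave maximization over one scalar function. For the usual texture laws, the geodesic remains compound Gaussian. A closed form of the distance, exact in the limit of large changes, and a curvature bound are also obtained. The latter yields a recursive estimator for change detection.

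## 1. Introduction

Heavy-tailed signals, such as radar clutter, are commonly described by Complex Elliptically Symmetric (CES) distributions [1]. Such a distribution is made of a shape matrix and a radial law. In the Compound Gaussian (CG) sub-family, the radial law is set by the law of a random power, the texture. A change in an image time series can affect both ingredients, so one needs a distance that accounts for both.

Bouchard et al. [2] obtained the Fisher metric, geodesics and distance of the CG model with deterministic textures. This is the geometry of the Gaussian laws obtained by conditioning on the textures. It does not give the Fisher–Rao distance between, say, a $K$-distribution and a Student distribution. With random textures, geodesics are known when the density generator is fixed [3, 4, 5]. A few families with one additional tail parameter have also been studied [6, 7]. When the generator is free, the infinitesimal picture is known from semiparametric statistics: a shape of unit determinant is orthogonal to the radial law [8, 9]. To the best of our knowledge, the geodesics and the distance of this full model have not been obtained.

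The usual tools do not apply to it. Mass can escape to infinity, so that shortest paths need not exist. Some sectional curvatures are positive, so that they need not be unique. Moreover, the geodesic equation is elliptic, and its initial value problem is ill-posed.

The main contribution of this paper is the solution of this geodesic problem.

- Shortest paths always exist. Between distributions with finite information there is exactly one geodesic, even among curves that are only locally shortest (Theorem 3.4).
- For a class of end points containing all CG distributions, the geodesic and the distance are given by a concave program in one scalar function (Theorem 3.5).
- Geodesics between Gaussian, Student, $K$ and generalized hyperbolic distributions consist of CG distributions (Theorem 3.6).
- For large changes of shape, the distance has a closed form up to a vanishing error (Theorem 3.8).

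A curvature bound (Proposition 3.7) is then applied to recursive change detection.

The metric is a warped product, as in the finite-dimensional models of [10]. Its geodesic equation turns out to be an infinite-dimensional version of Braden's integrable system [11]. We borrow the change of variables which, in finite dimension, maps this system to Neumann's [12, 13]. We combine it with the positivity of densities and with a maximum principle in the spirit of Jäger and Kaul [14].

## 2. Data model

Let $p\ge2$, and let $\mathcal{SH}_p^{++}$ be the manifold of Hermitian positive definite matrices of determinant one, with the metric $|\xi|^2=\operatorname{tr}((\Sigma^{-1}\xi)^2)$. It is a Hadamard manifold, with distance $\delta(\Sigma_0,\Sigma_1)=\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\|_F$.

A centered CES distribution on $\mathbb C^p$ has a density $g(Q)$, where $Q=x^H\Sigma^{-1}x$ and $\Sigma\in\mathcal{SH}_p^{++}$. The scale is included in the generator $g$. Let $f$ be the density of $s=\log Q$, and let $\psi=\sqrt f$. The square root of the density of $x$ is
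$$
(J_\Sigma\psi)(x)=\sqrt{\Gamma(p)/\pi^p}\;Q^{-p/2}\,\psi(\log Q), \tag{1}
$$
and $J_\Sigma$ is a linear isometry from $L^2=L^2(\mathbb R)$ into $L^2(\mathbb C^p)$. The model is thus
$$
\mathcal E=\{P=(\Sigma,\psi):\ \Sigma\in\mathcal{SH}_p^{++},\ \psi\ge0,\ \|\psi\|=1\}.
$$
We write $\hat\psi(\omega)$ for the unitary Fourier transform, and $W^m$ for the Sobolev space of functions with $m$ derivatives in $L^2$. A distribution has *finite information* if $\psi\in W^1$. This is the condition under which its usual Fisher information matrix is finite.

The distribution is CG if $x=\sqrt\tau\,x_0$, where $x_0\sim\mathcal{CN}(0,\Sigma)$ is independent of the texture $\tau>0$. By Bernstein's theorem, this means that $g$ is completely monotone. In this case $s=\log\tau+\log G$, where $G$ is a Gamma variable of parameter $p$. Hence $\partial_sf/f=\mathbb E[p-G\mid s]$ and $\partial_s^2f/f=\mathbb E[(p-G)^2-G\mid s]$. By Jensen's inequality, for every texture law,
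$$
4\|\partial_s\psi\|^2\le p\qquad\text{and}\qquad\psi\in W^2. \tag{2}
$$

The Fisher–Rao length of a curve of distributions is twice the $L^2$ length of the curve $\Psi_t=J_{\Sigma_t}\psi_t$, $t\in[0,1]$. The Fisher–Rao distance $d$ is the infimum of the lengths of curves in $\mathcal E$. We often use $\vartheta=d/2$, whose square is the infimum of the energy $\int_0^1\|\dot\Psi_t\|^2dt$ over absolutely continuous curves. A *geodesic* is a curve of constant speed $\ell=\|\dot\Psi_t\|$ which is shortest on a neighborhood of each time.

## 3. Riemannian geometry with a free radial law

In the following, the end points are $P_j=(\Sigma_j,\psi_j)$, $j=0,1$, and $D=\delta(\Sigma_0,\Sigma_1)$. Let
$$
a_0=\frac{p}{4(p+1)},\qquad c=\frac1{p(p+1)},\qquad A=a_0-c\,\partial_s^2 .
$$
The quadratic form of $A$ is $a(\psi)=a_0\|\psi\|^2+c\|\partial_s\psi\|^2$. It is infinite outside $W^1$, and we set $0\cdot\infty=0$.

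The first proposition gives the metric. For smooth curves, it is the known orthogonal decomposition [8, 9]. We need it for all curves.

**Proposition 3.1 (Fisher information metric).** *A curve $\Psi_t=J_{\Sigma_t}\psi_t$ in $\mathcal E$ has finite energy if and only if $\Sigma_t$ and $\psi_t$ are absolutely continuous and the right-hand side below is integrable. In that case, almost everywhere,*
$$
\|\dot\Psi_t\|^2=\|\dot\psi_t\|^2+a(\psi_t)\,|\dot\Sigma_t|^2. \tag{3}
$$

*Proof.* Write $x=e^{s/2}u$ with $\|u\|=1$, and let $du$ be the uniform probability on the sphere. This identifies $L^2(\mathbb C^p)$ isometrically with $L^2(ds\,du)$, and $J_\Sigma\psi$ with
$$
b^{-p/2}\psi(s+\log b),\qquad b=u^H\Sigma^{-1}u .
$$
Taking the norm in $s$ is a 1-Lipschitz operation, which sends $J_\Sigma\psi$ to the unit vector $b^{-p/2}\in L^2(du)$. The map $\Sigma\mapsto b^{-p/2}$ is a smooth injective immersion. It is also proper: if $\Sigma$ leaves every compact set, then $b^{-p/2}\to0$ almost everywhere along a subsequence, while its norm remains 1. Therefore, if $\Psi_t$ has finite energy, $\Sigma_t$ stays in a compact set and has finite energy.

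Let $\Pi_R$ be the projection on the frequencies $|\omega|\le R$ in the variable $s$. The Fourier transform of $J_\Sigma\psi$ is $b^{-p/2+i\omega}\hat\psi(\omega)$. Hence $\Pi_RJ_\Sigma=J_\Sigma\Pi_R$, and this operator is smooth in $\Sigma$ for the operator norm. At $\Sigma=I$, its derivative in a traceless direction $\xi$ sends $\psi$ to the function whose transform is
$$
(p/2-i\omega)\,(u^H\xi u)\,\hat\psi(\omega)\,1_{|\omega|\le R}.
$$
We have $\int u^H\xi u\,du=0$ and $\int(u^H\xi u)^2du=c\operatorname{tr}\xi^2$. This derivative is thus orthogonal to the range of $J_I$, with squared norm $a(\Pi_R\psi)|\xi|^2$. The substitution $x\mapsto\Sigma^{1/2}x$ gives the same conclusion at every $\Sigma$.

Consequently, when $\Sigma_t$ has finite energy, $\Pi_R\Psi_t$ has finite energy if and only if $\Pi_R\psi_t=(J_{\Sigma_t}\Pi_R)^*\Pi_R\Psi_t$ does, and (3) holds for these projected curves. Monotone convergence as $R\to\infty$ concludes the proof. ∎

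By the Cauchy–Schwarz inequality,
$$
\int_0^1a(\psi_t)|\dot\Sigma_t|^2dt\ \ge\ D^2\Big/\int_0^1\frac{dt}{a(\psi_t)} . \tag{4}
$$
Equality holds exactly when $\Sigma_t$ runs along the geodesic from $\Sigma_0$ to $\Sigma_1$ at a speed proportional to $1/a(\psi_t)$. Moreover, for every unit $\chi\ge0$ in $W^1$,
$$
\sqrt{a_0D^2+\arccos^2\langle\psi_0,\psi_1\rangle}\ \le\ \vartheta\ \le\ \arccos\langle\psi_0,\chi\rangle+\sqrt{a(\chi)}\,D+\arccos\langle\chi,\psi_1\rangle . \tag{5}
$$
Thus $d$ is finite and induces the product topology, and $\mathcal E$ is complete and separable. Dilating $\chi$ in the variable $s$ makes $a(\chi)$ tend to $a_0$, so that
$$
\vartheta\le\sqrt{a_0}\,D+\pi. \tag{6}
$$

**Proposition 3.2 (Geodesic equation).** *Along a geodesic, $v=|\dot\Sigma_t|$ is bounded and, in the weak sense,*
$$
\ddot\psi=(v^2A-\ell^2)\psi. \tag{7}
$$

*Proof.* By (3), $v\le\ell/\sqrt{a_0}$. On a short time interval, $\psi$ minimizes $\int(\|\dot\psi\|^2+v^2a(\psi))\,dt$ among nonnegative unit curves with the same end points. Taking absolute values does not increase this energy, so the sign constraint can be dropped. Let $\eta$ be the product of a test function of $t$ and an element of $W^2$. Differentiating the energy of $(\psi+\epsilon\eta)/\|\psi+\epsilon\eta\|$ at $\epsilon=0$ yields
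$$
\int\Big(\langle\dot\psi,\dot\eta\rangle+v^2\langle\psi,A\eta\rangle-\big(\|\dot\psi\|^2+v^2a(\psi)\big)\langle\psi,\eta\rangle\Big)dt=0 .
$$
The inner bracket equals $\ell^2$. ∎

The classical geodesics for a fixed generator [3, 4] have $v=D$ and $\psi_t=\psi_0(\cdot-\beta t)$. For them, (7) reads $(\beta^2+cD^2)\partial_s^2\psi_0=(a_0D^2-\ell^2)\psi_0$, which has no nonzero solution in $L^2$ when $D>0$. Hence *the classical CES distance is strictly larger than $d$ whenever the shapes differ*, even for two Gaussian distributions.

The next proposition exploits the positivity of densities. For $\sigma\ge0$, let $\mathsf L_\sigma=-\partial_t^2+(a_0+\sigma)v^2-\ell^2$ on $[0,1]$.

**Proposition 3.3 (Nonnegative solutions).** *Let $v\ge0$ be bounded and measurable. Let $\psi_t\ge0$ be a curve of finite energy in $L^2$ which solves (7), with $\psi_0\ne0$.*

1. *With Dirichlet conditions, $\mathsf L_0$ is positive definite. The equation $\mathsf L_0k=0$ has a solution which is positive on $[0,1]$.*
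2. *There are finite positive measures $\mu^0_t,\mu_t^1$ such that $\psi_t=\mu^0_t*\psi_0+\mu^1_t*\psi_1$.*
3. *If $\psi_0,\psi_1\in W^m$ with $m\ge1$, then $\psi\in C([0,1];W^m)\cap C^1([0,1];W^{m-1})$.*
4. *If $v\ge v_{\min}>0$, then $\psi\in C((0,1);W^m)$ for every $m$.*

*Proof.* Let $\lambda_1$ be the lowest Dirichlet eigenvalue of $\mathsf L_0$. Its eigenfunction $\varphi$ is positive on $(0,1)$, with $\dot\varphi(0)>0>\dot\varphi(1)$. Let $F=\int_0^1\varphi v^2\psi_t\,dt\ge0$. Multiplying (7) by $\varphi$ and integrating by parts gives, as distributions in $s$,
$$
-c\,\partial_s^2F=\dot\varphi(0)\psi_0-\dot\varphi(1)\psi_1-\lambda_1\int_0^1\varphi\,\psi_t\,dt .
$$
If $\lambda_1\le0$, the right-hand side is nonnegative and nonzero. Then $F$ is a nonnegative, nonconstant, concave function on $\mathbb R$, which is impossible. Thus $\lambda_1>0$.

It follows that each $\mathsf L_\sigma$ satisfies the maximum principle, and that its Dirichlet inverse preserves positivity. Let $U^0_\sigma,U^1_\sigma\ge0$ solve $\mathsf L_\sigma U=0$ with boundary values $(1,0)$ and $(0,1)$. A nonzero nonnegative solution has no interior zero. Hence $k=U_0^0+U_0^1$ is positive on $[0,1]$, which proves the first claim.

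The Fourier transform of (7) gives
$$
\hat\psi_t(\omega)=U^0_{c\omega^2}(t)\,\hat\psi_0(\omega)+U^1_{c\omega^2}(t)\,\hat\psi_1(\omega). \tag{8}
$$
Differentiating in $\sigma$, we get $(-\partial_\sigma)^mU^j_\sigma=m!\,(\mathsf L_\sigma^{-1}v^2)^mU^j_\sigma\ge0$. By Bernstein's theorem, $U^j_{c\omega^2}(t)$ is a mixture, with finite total mass, of the functions $e^{-x\omega^2}$, $x\ge0$. It is therefore the characteristic function of a finite positive measure. This proves the second claim.

We also have $0\le U^j_\sigma\le U_0^j\le C$. The equation gives $|\ddot U^j_\sigma|\le C(1+\sigma)$, and interpolation gives $|\dot U^j_\sigma|\le C\sqrt{1+\sigma}$. The third claim follows from (8) by dominated convergence. Finally, if $\kappa^2=\sigma v_{\min}^2-\ell^2>0$, the maximum principle gives $U^0_\sigma\le e^{-\kappa t}$ and $U^1_\sigma\le e^{-\kappa(1-t)}$. This yields the last claim. ∎

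We can now prove the main result.

**Theorem 3.4 (Existence and uniqueness of geodesics).** *Any two points of $\mathcal E$ are joined by a shortest curve. If both have finite information, then exactly one geodesic joins them. In particular, this holds for any two CG distributions.*

*Proof.* **Existence.** If $D=0$, the great circle arc from $\psi_0$ to $\psi_1$ attains the lower bound in (5). Let $D>0$. As in concentration-compactness arguments [15], a coordinate $k$ is added to record the mass lost at infinity. Replace $L^2$ by $L^2\oplus\mathbb R$ and $A$ by $A\oplus a_0$. In view of (4), we minimize
$$
\int_0^1\big(\|\dot\psi\|^2+\dot k^2\big)dt+D^2\Big/\int_0^1\frac{dt}{a_0+c\|\partial_s\psi_t\|^2} \tag{9}
$$
over the curves with $\|\psi\|^2+k^2=1$ that join $(\psi_0,0)$ to $(\psi_1,0)$. The infimum is at most $\vartheta^2$.

Let $(\psi^m,k^m)$ be a minimizing sequence. After extraction, $\dot\psi^m\rightharpoonup\dot\psi$ in $L^2([0,1];L^2)$ and $\psi^m_t\rightharpoonup\psi_t$ for every $t$. The functions $\kappa^m=(\|\psi^m-\psi\|^2+(k^m)^2)^{1/2}$ converge pointwise to $k=(1-\|\psi\|^2)^{1/2}$. Moreover,
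$$
\begin{aligned}
\int\big(\|\dot\psi^m\|^2+(\dot k^m)^2\big)
&=\int\|\dot\psi\|^2+\int\big(\|\dot\psi^m-\dot\psi\|^2+(\dot k^m)^2\big)+o(1)\\
&\ge\int\|\dot\psi\|^2+\int(\dot\kappa^m)^2+o(1).
\end{aligned}
$$
The lower limit is thus at least $\int(\|\dot\psi\|^2+\dot k^2)$. The second term of (9) is also lower semicontinuous. Indeed, $\|\partial_s\psi_t\|\le\liminf\|\partial_s\psi^m_t\|$, and the reverse Fatou lemma applies because the integrand is at most $1/a_0$.

So $(\psi,k)$ is a minimizer, and we may take $\psi\ge0$. Choose $\Sigma_t$ with equality in (4), for the extended form. The resulting curve minimizes the energy, hence has a constant speed $\ell$. The proof of Proposition 3.2 shows that $\psi$ solves (7) and that $\mathsf L_0k=0$. Since $k(0)=k(1)=0$, Proposition 3.3 forces $k=0$. The minimizer is therefore a shortest curve in $\mathcal E$.

**Reduction to Neumann's system.** Consider any geodesic with $\psi_0,\psi_1\in W^1$. By Proposition 3.3, $w(t)=\sqrt{a(\psi_t)}$ is finite and continuous on $[0,1]$. Equality holds in (4) on short intervals, so $vw^2$ is a constant $\lambda$.

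If $\lambda=0$, then $D=0$ and $\ddot\psi=-\ell^2\psi$. Proposition 3.3 gives $\ell<\pi$, so the curve is the short great circle arc.

If $\lambda>0$, then $\Sigma_t$, parametrized by $r=\int_0^tv$, is locally shortest in a Hadamard manifold. It is thus the geodesic from $\Sigma_0$ to $\Sigma_1$, and $r$ ranges over $[0,D]$ with $D>0$. Only this case remains.

Since $v$ is continuous and positive, Proposition 3.3 and (7) show that $\psi\in C^2((0,1);W^m)$ for all $m$. Hence $w$ is $C^2$ on $(0,1)$. Let primes denote derivatives in $r$, and let $\phi=\psi/w$. Using $v=\lambda/w^2$,
$$
\dot\psi=\dot w\phi+(\lambda/w)\phi',\qquad\ddot\psi=\ddot w\phi+wv^2\phi'' .
$$
Thus (7) becomes $\phi''=(A-q)\phi$, with the scalar function $q=(\ddot w+\ell^2w)/(wv^2)$. The curve $y=A^{1/2}\phi$ satisfies Neumann's system
$$
y''=(A-q)y,\qquad\|y\|=1\qquad\text{on }(0,D). \tag{10}
$$
It is continuous in $L^2$ on $[0,D]$, and its end points $y_j=A^{1/2}\psi_j/\sqrt{a(\psi_j)}$ depend only on $P_0,P_1$.

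The same substitution applies to the positive solution $k$ of Proposition 3.3. It gives a function $h=k/w$, continuous and positive on $[0,D]$, such that
$$
h''=(a_0-q)h. \tag{11}
$$

**Uniqueness.** Let $(y,q,h)$ and $(\tilde y,\tilde q,\tilde h)$ come from two geodesics. Put $z=y-\tilde y$ and $\bar q=(q+\tilde q)/2$. Then
$$
z''=(A-\bar q)z-\tfrac12(q-\tilde q)(y+\tilde y).
$$
The last term is orthogonal to $z$, because $\|y\|=\|\tilde y\|$. Wherever $z\neq0$, we have $a(z)>a_0\|z\|^2$, and therefore
$$
\|z\|''\ \ge\ \frac{\langle z,z''\rangle}{\|z\|}\ >\ (a_0-\bar q)\|z\|. \tag{12}
$$
On the other hand, by (11), $\bar h=(h\tilde h)^{1/2}$ satisfies
$$
\frac{\bar h''}{\bar h}=a_0-\bar q-\frac14\Big(\frac{h'}h-\frac{\tilde h'}{\tilde h}\Big)^2\le a_0-\bar q .
$$
The function $\|z\|/\bar h$ is continuous on $[0,D]$ and vanishes at both ends. Suppose that its maximum $K$ is positive. At a point where it is attained, $\|z\|-K\bar h$ has an interior maximum equal to zero. There, $\|z\|''\le K\bar h''\le(a_0-\bar q)\|z\|$, which contradicts (12).

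Hence $y=\tilde y$. Since $\psi=A^{-1/2}y/\|A^{-1/2}y\|$, the two geodesics coincide as functions of $r$. Both have constant speed, so they are equal. ∎

This reduction also gives a way to compute the geodesic. Assume that $D>0$ and $\psi_0,\psi_1\in W^2$. By (2), this covers all pairs of CG distributions with different shapes. Let $\mathcal Q$ be the convex set of functions $q\in C[0,D]$ for which $-\partial_r^2+a_0-q$ is positive definite with Dirichlet conditions. For $q\in\mathcal Q$, define $\phi_q$ by solving, at each frequency, the scalar linear problem
$$
\hat\phi_q''=(a_0+c\omega^2-q)\,\hat\phi_q,\qquad
\hat\phi_q(0)=\frac{\hat\psi_0(\omega)}{\sqrt{a(\psi_0)}},\qquad
\hat\phi_q(D)=\frac{\hat\psi_1(\omega)}{\sqrt{a(\psi_1)}} . \tag{13}
$$

**Theorem 3.5 (Geodesics and Riemannian distance).** *The function*
$$
\mathcal J(q)=\int_0^Dq\,dr+\big[\langle A\phi_q,\phi_q'\rangle\big]_0^D
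$$
*is concave on $\mathcal Q$ and has a unique maximizer $q_*$. It is also the only $q\in\mathcal Q$ such that $a(\phi_q(r))=1$ for all $r$. The geodesic from $P_0$ to $P_1$, parametrized by $r\in[0,D]$, is*
$$
\Sigma(r)=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^{r/D}\Sigma_0^{1/2},\qquad
\psi(r)=\frac{\phi_{q_*}(r)}{\|\phi_{q_*}(r)\|},
$$
*and the distance is*
$$
d(P_0,P_1)=2\int_0^D\sqrt{\|\psi'(r)\|^2+a(\psi(r))}\;dr .
$$

*Proof.* Call a curve $y$ admissible if it belongs to $C([0,D];W^1)\cap C^1([0,D];L^2)$ and joins $y_0$ to $y_1$. Let
$$
\mathcal L(y,q)=\int_0^D\Big(\|y'\|^2+a(y)+q\,(1-\|y\|^2)\Big)dr .
$$
For $q\in\mathcal Q$, the bounds on $U$ and $\dot U$ in Proposition 3.3 apply in the same way to (13). They show that $y_q=A^{1/2}\phi_q$ is admissible. At each frequency, $\mathcal L(\cdot,q)$ is a strictly convex quadratic functional, whose Euler equation is that of (13). So $y_q$ is its minimizer, and an integration by parts gives $\mathcal J(q)=\min_y\mathcal L(y,q)$. As a minimum of affine functions, $\mathcal J$ is concave.

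Let $(y_*,q_*)$ be the pair (10) given by the geodesic. Proposition 3.3 with $m=2$ shows that $y_*$ is admissible. Differentiating $\|y_*\|^2=1$ twice gives $q_*=\|y_*'\|^2+a(y_*)$, so $q_*\in C[0,D]$. The positive solution (11) shows that $q_*\in\mathcal Q$. Hence $y_*=y_{q_*}$.

Since $\|y_*\|=1$, every $q\in\mathcal Q$ satisfies
$$
\mathcal J(q)\le\mathcal L(y_*,q)=\mathcal L(y_*,q_*)=\mathcal J(q_*).
$$
If equality holds, then $y_*=y_q$. This implies $(q-q_*)y_*=0$, that is, $q=q_*$. Any $q$ with $\|y_q\|\equiv1$ is a maximizer by the same inequality, so it equals $q_*$. The formulas follow from Theorem 3.4 and (3). ∎

So far, curves were allowed to use all CES distributions. We now show that, for the usual models, geodesics only use CG ones. Let $\mathcal C\subset\mathcal E$ be the set of distributions for which $\sqrt g$ is completely monotone.

**Theorem 3.6 (Compound Gaussian geodesics).** *Every element of $\mathcal C$ is CG, and the geodesic between two elements of $\mathcal C$ stays in $\mathcal C$. On $\mathcal C$, the distance $d$ is therefore also the Fisher–Rao distance of the model of all CG distributions. With $\Delta=2\arccos\langle\psi_0,\psi_1\rangle$, it satisfies*
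$$
\frac p{p+1}D^2+\Delta^2\ \le\ d^2\ \le\ D^2+\Delta^2 . \tag{14}
$$
*The set $\mathcal C$ contains the Gaussian and Student distributions, the generalized Gaussian distributions with $g\propto e^{-\alpha Q^\beta}$ and $0<\beta\le1$, and all CG distributions with a generalized inverse Gaussian texture, including the $K$-distributions.*

*Proof.* Products of completely monotone functions are completely monotone, so the elements of $\mathcal C$ are CG.

Consider the functions $\psi\in L^2$ for which $Q^{-p/2}\psi(\log Q)$ is completely monotone. They form a convex cone, invariant under translations of $s$. This cone is closed in $L^2$. Indeed, a convergent sequence has a subsequence that converges almost everywhere, hence everywhere by convexity in $Q$, and pointwise limits preserve complete monotonicity. The cone is thus stable under convolution with finite positive measures. By Proposition 3.3, geodesics stay in $\mathcal C$.

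The lower bound in (14) is (5). For the upper bound, let $\psi_t$ follow the great circle arc and $\Sigma_t$ its geodesic, both at constant speed. This curve lies in $\mathcal C$, so $4a(\psi_t)\le1$ by (2).

For the examples, it suffices that $-\partial_Q\log g$ be completely monotone, since every positive power of $g$ then is. This is immediate in the Gaussian, Student and generalized Gaussian cases. A texture density proportional to $\tau^{\mu+p-1}e^{-\alpha\tau-\beta/\tau}$, with $\alpha>0$ and $\beta\ge0$, gives $g\propto x^\mu K_\mu(x)$, where $x=2\sqrt{\alpha(\beta+Q)}$. Then
$$
-\partial_Q\log g=\frac{|\mu|-\mu}{2(\beta+Q)}+2\alpha\,\frac{K_{|\mu|-1}(x)}{xK_{|\mu|}(x)} .
$$
The last ratio is a completely monotone function of $x^2$, by the theorem of Grosswald and Ismail [16, 17]. ∎

Some restriction on the texture is necessary. Take equal shapes, $g_0\propto e^{-Q}$ and $g_1\propto e^{-Q}+2e^{-2Q}$. The intermediate generators contain the term $e^{-Q}\sqrt{1+2e^{-Q}}$. It has a branch point in the right half-plane, so they are not Laplace transforms.

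The distance $\delta_{\mathcal M_{p,n}}$ of [2] provides an upper bound on $d$. For $\theta=(\Sigma,\tau_1,\dots,\tau_n)$, let $P_\theta=\frac1n\sum_i\mathcal{CN}(0,\tau_i\Sigma)$ be the law of a random pixel. The joint law of the pixel and of its index has $p$ times the metric of [2] as Fisher metric. Forgetting the index cannot increase lengths, so $d(P_{\theta_0},P_{\theta_1})\le\sqrt p\,\delta_{\mathcal M_{p,n}}(\theta_0,\theta_1)$.

We now turn to curvature. The Euclidean cone $\widehat{\mathcal E}$ over $(\mathcal E,\vartheta)$ consists of the pairs $(\rho,P)$ with $\rho\ge0$, all pairs with $\rho=0$ being identified. Its distance is given by
$$
\hat d^{\,2}=\rho_0^2+\rho_1^2-2\rho_0\rho_1\cos\min(\vartheta,\pi). \tag{15}
$$

**Proposition 3.7 (Curvature).** *The cone $\widehat{\mathcal E}$ is a complete CAT(0) space, and $(\mathcal E,d)$ is CAT(1/4).*

*Proof.* Three known results are used.

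- A warped product of complete CAT(0) spaces, with a positive continuous convex warping function, is CAT(0) [18].
- A geodesic space is CAT(0) if and only if, in every quadrilateral, the sum of the squared diagonals is at most the sum of the squared sides [19].
- A space is CAT(1) if and only if its Euclidean cone is CAT(0) (Berestovskii's theorem, [20, Theorem II.3.14]).

Extend the energy (3) to all of $L^2\times\mathcal{SH}_p^{++}$. Between nonnegative end points, it is enough to consider nonnegative curves. For a curve $\rho_t\psi_t$ with $\|\psi_t\|=1$, the integrand is $\dot\rho^2+\rho^2(\|\dot\psi\|^2+a(\psi)|\dot\Sigma|^2)$. The resulting distance is therefore (15).

Replace $a(\psi)$ by $a_{\epsilon,R}(\psi)=\epsilon+a(\Pi_R\psi)$, with $\epsilon>0$. For finite $R$, its square root is positive, continuous and convex on $L^2$. The corresponding distance $\hat d_{\epsilon,R}$ is thus CAT(0). As in (4),
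$$
\hat d_{\epsilon,R}^{\,2}=\inf_\psi\Big\{\int\|\dot\psi\|^2+D^2\Big/\int a_{\epsilon,R}(\psi_t)^{-1}\Big\}.
$$
Let $R\to\infty$, and take a weak limit $\psi$ of almost minimizers $\psi^R$. For every $t$, we have $\liminf a(\Pi_R\psi_t^R)\ge a(\psi_t)$. The reverse Fatou lemma then gives $\hat d_{\epsilon,R}\uparrow\hat d_{\epsilon,\infty}$. Next, $\hat d_{\epsilon,\infty}\downarrow\hat d$ as $\epsilon\downarrow0$, since the energy of each fixed curve converges.

The quadrilateral inequality passes to these limits. The cone is complete and geodesic because $\mathcal E$ is. So it is CAT(0), and $(\mathcal E,d/2)$ is CAT(1). ∎

The constant $1/4$ is optimal, since the distributions with a given shape form a convex piece of a sphere of radius 2.

Finally, the distance has a closed form for large changes of shape. Let $\nu=2\omega/p$, so that $A$ is the Fourier multiplier $a_0(1+\nu^2)$. For a unit $\psi$, define
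$$
B(\psi)=\frac1\pi\int_0^\infty\frac{\log M_\zeta}{\zeta^2-1}\,d\zeta,\qquad
M_\zeta=\int\frac{\zeta^2(1+\nu^2)}{\zeta^2+\nu^2}\,|\hat\psi(\omega)|^2d\omega . \tag{16}
$$
This expression is suggested by Jacobi's separation of variables in finite dimension. It is verified directly below.

**Theorem 3.8 (Large changes).** *For all $P_0,P_1\in\mathcal E$,*
$$
d\ge\sqrt{\tfrac p{p+1}}\;D+2\,|B(\psi_0)-B(\psi_1)|. \tag{17}
$$
*For fixed radial laws, as $D\to\infty$,*
$$
d=\sqrt{\tfrac p{p+1}}\;D+2B(\psi_0)+2B(\psi_1)+o(1). \tag{18}
$$

The leading term is the Fisher–Rao distance of the angular Gaussian model, which underlies Tyler's estimator [21]. It is the same for all radial laws.

*Proof.* **An eikonal equation.** Let $N_\zeta$ be the multiplier $\nu^2/(\zeta^2+\nu^2)$, and let $n_\zeta=\langle\psi,N_\zeta\psi\rangle$. Then $M_\zeta=1-n_\zeta+\zeta^2n_\zeta$. As a function of $n_\zeta\in[0,1]$, the integrand of $B$ has derivative $1/M_\zeta$. It increases from $0$ to $\log(\zeta^2)/(\zeta^2-1)$, whose integral is $\pi^2/2$. Hence $0\le B\le\pi/2$. Since $n_\zeta\le(a(\psi)/a_0-1)/\zeta^2$, dominated convergence shows that $B(\psi)\to0$ when $a(\psi)\to a_0$.

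Let $B_\epsilon$ be the integral (16) restricted to $[\epsilon,1/\epsilon]$. It is smooth on the unit sphere, with gradient
$$
G_\epsilon=\frac2\pi\int_\epsilon^{1/\epsilon}V_\zeta\,d\zeta,\qquad V_\zeta=\frac{(N_\zeta-n_\zeta)\psi}{M_\zeta}.
$$
Put $e(\zeta)=\zeta^2n_\zeta/M_\zeta$, so that $1-e(\zeta)=(1-n_\zeta)/M_\zeta$. The identity $(\zeta^2-\eta^2)N_\zeta N_\eta=\zeta^2N_\zeta-\eta^2N_\eta$ gives
$$
\langle V_\zeta,V_\eta\rangle=\frac{\zeta^2n_\zeta(1-n_\eta)-\eta^2n_\eta(1-n_\zeta)}{(\zeta^2-\eta^2)M_\zeta M_\eta}=\frac{e(\zeta)-e(\eta)}{\zeta^2-\eta^2}.
$$
This is nonnegative, being a positive multiple of the covariance of two increasing functions of $\nu^2$.

We have $e(\infty)=1-a_0/a(\psi)$ and $e(0)=(1+\int\nu^{-2}|\hat\psi|^2)^{-1}$. If $\psi\ge0$, the last integral is infinite, since otherwise $\psi$ would have a monotone primitive in $L^2$. So $e(0)=0$. Substituting $\eta=x\zeta$ and using Frullani's integral, we obtain, as $\epsilon\downarrow0$,
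$$
\|G_\epsilon\|^2\ \uparrow\ \frac4{\pi^2}\,e(\infty)\int_0^\infty\frac{\log x}{x^2-1}\,dx=1-\frac{a_0}{a(\psi)}. \tag{19}
$$

**Lower bound.** By the Cauchy–Schwarz inequality and (19), every curve satisfies
$$
\|\dot\Psi\|\ge\sqrt{a_0}\,|\dot\Sigma|+\sqrt{1-a_0/a(\psi)}\;\|\dot\psi\|\ge\sqrt{a_0}\,|\dot\Sigma|+|\partial_tB_\epsilon(\psi_t)| .
$$
Integrating and letting $\epsilon\to0$ proves (17). By (6), a shortest curve contains a point where $\sqrt a\le\sqrt{a_0}+4/D$. At this point $B=o(1)$. Applying (17) on both sides of it gives the lower bound in (18).

**Upper bound.** Consider the points $(\Sigma(r),\psi)$, $r\in\mathbb R$, whose shape lies on the geodesic line through $\Sigma_0$ and $\Sigma_1$. By (4), they form a complete geodesic subspace, whose metric does not depend on the line. By (17), the function $F=\sqrt{a_0}\,r-B(\psi)$ is 1-Lipschitz on it for $\vartheta$.

We claim that, from every point, $F$ can be increased at a rate arbitrarily close to 1. Let
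$$
m_\epsilon=\frac2\pi\int_\epsilon^{1/\epsilon}\frac{1-N_\zeta}{M_\zeta}\,d\zeta,\qquad
\psi_\sigma=\frac{(1+\sigma m_\epsilon)\psi}{\|(1+\sigma m_\epsilon)\psi\|},\qquad\sigma\ge0 .
$$
The multiplier $1-N_\zeta$ is a convolution with a Laplace density, so $\psi_\sigma\ge0$. The initial velocity of $\psi_\sigma$ is $-G_\epsilon$. Since $m_\epsilon$ decreases with $\nu^2$, replacing $\psi$ by $\psi_\sigma$ increases neither $a$ nor any $n_\zeta$. Therefore $B-B_\epsilon$ does not increase, and
$$
B(\psi_\sigma)\le B(\psi)-\sigma\|G_\epsilon\|^2+o(\sigma).
$$
Increase $r$ simultaneously at the rate $\sqrt{a_0}/a(\psi)$. By (19), the speed is at most $1+o(1)$ as $\sigma\to0$. The rate of increase of $F$ is at least $a_0/a(\psi)+\|G_\epsilon\|^2$, which tends to 1 as $\epsilon\to0$. This proves the claim.

Let $R>4$ and $\kappa=1-R^{-2}$. Apply Ekeland's principle [22] on the closed ball of center $P_0$ and radius $R$. It gives a point $X$ such that
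$$
F(X)\ge F(P_0)+\kappa\,\vartheta(P_0,X)
\qquad\text{and}\qquad
F(Y)\le F(X)+\kappa\,\vartheta(X,Y)
$$
for all $Y$ in the ball. By the claim, $\vartheta(P_0,X)=R$. Since $F$ is 1-Lipschitz, each point $Y$ of a shortest curve from $P_0$ to $X$ satisfies
$$
\vartheta(P_0,Y)\le F(Y)-F(P_0)+1/R\le\sqrt{a_0}\,r(Y)+B(\psi_0)+1/R .
$$
In particular $\sqrt{a_0}\,r(X)\ge R-3$, so one of these points has $\sqrt{a/a_0}\le R/(R-4)$.

Thus, for every $\eta>0$, there are $r_0\ge0$ and $\chi_0$, independent of $D$, with
$$
a(\chi_0)\le a_0+\eta^2,\qquad\vartheta\big(P_0,(\Sigma(r_0),\chi_0)\big)\le\sqrt{a_0}\,r_0+B(\psi_0)+\eta .
$$
The same construction from $P_1$ gives a point $(\Sigma(D-r_1),\chi_1)$.

It remains to join these two points when $D$ is large. Choose a unit $\chi\ge0$ with $a(\chi)\le a_0+D^{-2}$. The great circle arc from $\chi_j$ to $\chi$ consists of points $\alpha\chi_j+\beta\chi$ with $\alpha^2+\beta^2\le1$, so $a\le a_0+2\eta^2$ on it. Run each of the two arcs while $r$ advances by $1/\eta$. Each has length at most
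$$
\big(\pi^2/4+2+a_0/\eta^2\big)^{1/2}=\sqrt{a_0}/\eta+O(\eta).
$$
Between them, keep $\psi=\chi$. This exceeds the length $\sqrt{a_0}$ per unit of $r$ by $O(1/D)$ in total. Hence
$$
\vartheta\le\sqrt{a_0}\,D+B(\psi_0)+B(\psi_1)+O(\eta)+O(1/D),
$$
which concludes the proof. ∎

## 4. Application to recursive change detection

Let $\hat P^{(t)}\in\mathcal E$ be an estimate computed from image $t$ alone, for instance Tyler's shape estimator together with a fitted $K$-distribution. Under the null hypothesis of no change, the images are assumed independent and identically distributed. As in [2], we want to summarize the past without storing it.

Proposition 3.7 allows us to do so with Sturm's inductive mean [23], computed in the cone. The current point $(\rho_t,P^{(t)})$ is moved a fraction $1/(t+1)$ of the way to $(1,\hat P^{(t+1)})$. By (15), this reduces to plane trigonometry.

**Algorithm 1 (Recursive estimation of the shape and of the radial law).** Start from $\rho_1=1$ and $P^{(1)}=\hat P^{(1)}$. For $t\ge1$:

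1. Compute $\Lambda_{t+1}=d(P^{(t)},\hat P^{(t+1)})$ and a shortest geodesic $\gamma$ from $P^{(t)}$ to $\hat P^{(t+1)}$.
2. Set $\alpha=\min(\Lambda_{t+1}/2,\pi)$ and $z=(t\rho_t+e^{i\alpha})/(t+1)$.
3. Set $\rho_{t+1}=|z|$ and $P^{(t+1)}=\gamma(\arg z/\alpha)$. If $\alpha z=0$, keep $P^{(t+1)}=P^{(t)}$.

A change is declared when $\Lambda_{t+1}$ exceeds a threshold. If the estimates belong to $\mathcal C$, then so do all the iterates, by Theorem 3.6. Each image then requires at most one instance of Theorem 3.5.

**Proposition 4.1 (Convergence and invariance).** *Under the null hypothesis, assume that*
$$
\bar\rho=\sup_{P\in\mathcal E}\mathbb E\cos\min\big(\vartheta(P,\hat P^{(1)}),\pi\big)>0 .
$$
*Then the supremum is attained at a unique $\bar P$ and, for every $T\ge1$,*
$$
\mathbb E\sin^2\min\Big(\vartheta(P^{(T)},\bar P),\frac\pi2\Big)\le\frac{1-\bar\rho^2}{\bar\rho^2\,T}.
$$
*Assume further that the pixels are independent with law $(\Sigma,\psi)$, and that the estimator is equivariant under invertible linear maps. Then the shape of $\bar P$ is exactly $\Sigma$, and the joint law of $(\Lambda_t)_{t\ge2}$ does not depend on $\Sigma$.*

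*Proof.* In a complete separable CAT(0) space, a square integrable random point $Y$ has a unique barycenter $b$, which minimizes $\mathbb E\,\hat d^{\,2}(\cdot,Y)$. The inductive mean $S_T$ of $T$ independent copies satisfies $\mathbb E\,\hat d^{\,2}(S_T,b)\le\mathbb E\,\hat d^{\,2}(Y,b)/T$ [23, Theorem 4.7 and its proof].

Take $Y=(1,\hat P^{(1)})$. By (15), $b=(\bar\rho,\bar P)$, where $\bar P$ is the unique maximizer, and $\mathbb E\,\hat d^{\,2}(Y,b)=1-\bar\rho^2$. Formula (15) also gives $\hat d((\rho,P),b)\ge\bar\rho\sin\min(\vartheta(P,\bar P),\pi/2)$. The bound follows.

Invertible linear maps act on $\mathcal E$ by isometries. The law of the data is invariant under $\Sigma^{1/2}U\Sigma^{-1/2}$ for every unitary $U$. By uniqueness, so is $\bar P$, whose shape is therefore $\Sigma$. Finally, geodesics of the cone are unique, so the recursion is equivariant. Whitening the data thus leaves every $\Lambda_t$ unchanged. ∎

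Unlike the analysis of stochastic gradient recursions in [24], this result does not require the iterates to stay in a compact set. It makes no claim of asymptotic efficiency, and the threshold may depend on the texture law.

## 5. Conclusion

The Fisher–Rao geodesic problem has been solved for centered elliptical distributions with a free radial law. Geodesics between distributions with finite information exist and are unique. For compound Gaussian end points they are given by a concave program, and for the usual texture laws they remain compound Gaussian. The distance is explicit for large changes, and the curvature bound provides a convergent recursive estimator.

One case is left open. For end points with infinite information, uniqueness of the shortest curve is only obtained when $d<2\pi$, from Proposition 3.7. No compound Gaussian distribution has infinite information.
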